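# WHERE HILL CLIMBING WITH MEMORY SETTLES AS THE INDIFFERENCE ZONE SHRINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pichitlamken and Nelson (2001) suggested that the indifference zone of *Sequential Selection with Memory* could be reduced during a search, much as the temperature is in simulated annealing. We determine where such a search spends its time. The setting is hill climbing on a finite connected graph, with independent normal outputs, distinct means, a fixed first-stage sample size, and memory of the current solution only. For sufficiently slow power-law schedules, and for schedules slower than every power, we find the exact growth exponent of the expected time spent at each solution. It depends on ranks within neighborhoods and on ratios of variances, but not on the differences between means. Consequently, slower cooling can move the search from the global optimum to an inferior one, and on a four-solution problem no deterministic schedule decreasing to zero gives convergence to the global optimum. A pairwise variant that retains variance estimates and discards means does anneal.

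## 1 INTRODUCTION

A local search that never accepts a worse solution ends at the first local optimum it meets. Simulated annealing avoids this by accepting a loss $\Delta$ with probability $e^{-\Delta/\text{temperature}}$. If the temperature falls slowly enough, the search converges to a global optimum (Hajek 1988).

When solutions are evaluated by simulation, downhill moves occur anyway, because the procedure that selects the best neighbor makes mistakes. Their frequency is controlled by the indifference zone $\delta$. Pichitlamken and Nelson (2001) designed Sequential Selection with Memory (SSM) for this selection step, extending the procedures of Paulson (1964) and Kim and Nelson (2001) so that earlier observations can be reused. They likened a decreasing $\delta$ to a cooling schedule, without making a convergence claim. We ask where a search cooled in this way goes.

Two effects decide the answer. First, for small $\delta$, SSM errs mainly when a first-stage variance estimate is nearly zero. The order of this probability does not depend on how much the error loses. With $f$ degrees of freedom, a solution that has $m$ better competitors is selected with probability roughly $\delta^{mf/2}$.

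Second, the current solution keeps its first-stage sample. If that sample is unusually dispersed, every later comparison with it is unusually careful. A local optimum that is noisier than its neighbors can then hold the search for a heavy-tailed length of time. Theorem 1 combines the two effects in one formula. The slower the cooling, the more weight falls on the second.

Earlier work on annealing with noise uses acceptance rules built for the purpose. Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019) reduce the noise until the usual theory applies. Branke, Meisel and Schmidt (2008) let the noise supply the downhill moves. Closest to our question, Ball, Branke and Meisel (2018) give sequential pairwise comparisons that satisfy detailed balance under normal noise of known variance. Eckman and Henderson (2018) show that reusing search data can invalidate a single selection. We know of no earlier result on the long-run behavior of a search driven by SSM's mistakes.

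Our analysis borrows the tree weights of Freidlin and Wentzell (1984) and the order balance equations of Connors and Kumar (1989); see also Tsitsiklis (1989). Those theories do not apply directly, because memory makes the sequence of solutions non-Markovian. The heavy-tailed trapping is of the kind in Bouchaud's (1992) model of aging.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the modified procedure. Examples follow in Section 5 and open questions in Section 6. Proofs are in the Appendix.

## 2 FRAMEWORK

The solutions form a finite connected undirected graph $\Theta$ with at least two vertices. We write $y\sim x$ for neighbors, and $\mathcal N(x)$ for $x$ together with its neighbors. All observations are independent, and those from $x$ are $N(\mu_x,\sigma_x^2)$ with $\sigma_x>0$. The means are distinct, and larger is better. A *local optimum* is better than all its neighbors.

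Fix SSM's parameters: $n_0\ge2$, a positive integer $c$, and $0<\alpha<1/2$. Let $f=n_0-1$, and let $S_{ij}^2$ be the sample variance of the first $n_0$ paired differences between solutions $i$ and $j$. SSM sets

$$\lambda=\frac{\delta}{2c},\qquad a_{ij}=\frac{\eta fS_{ij}^2}{4(\delta-\lambda)},$$

where $\eta>0$ depends only on $n_0$, $c$, $\alpha$ and the number of solutions compared.

Let $\bar X_i(n)$ be the average of the first $n$ observations of $i$. If $i$ enters with $n_i$ observations, its score at stage $r=n_0,n_0+1,\ldots$ is $R_i(r)=r\bar X_i(\max\{r,n_i\})$. Among the solutions in play at the start of stage $r$, solution $j$ eliminates $i$ if

$$R_j(r)-R_i(r)>(a_{ij}-r\lambda)^+. \tag{1}$$

The last survivor wins. The positive part is absent from the printed SSM rule. We include it, as Kim and Nelson (2001) do, so that two solutions cannot eliminate each other.

A *schedule* is a deterministic nonincreasing sequence $\delta_t>0$ tending to zero. Put $\epsilon_t=\delta_t^{f/2}$. The schedule has *rate* $\beta$ if $\epsilon_t=t^{-\beta+o(1)}$. Thus $\delta_t=t^{-p}$ has rate $pf/2$, and a logarithmic schedule has rate zero.

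We study the current solution $x_t$ through

$$\tau_x(T)=\#\{t\le T:x_t=x\}.$$

Our results therefore cover the most visited solution, but not a separately maintained best-so-far estimate.

## 3 COOLED SEARCH WITH SSM

The search below is the hill climber of Pichitlamken and Nelson's experiments, with a shrinking $\delta$, reusing only the current solution's data. It continues when the current solution wins.

**Procedure Cooled Search**

1. *Initialization:* Choose $x_1$ independently of the observations and sample it $n_0$ times. Set $t=1$.
2. *Selection:* Run SSM on $\mathcal N(x_t)$ with $\delta=\delta_t$. Use the retained observations of $x_t$ and fresh observations of its neighbors.
3. *Update:* Let $x_{t+1}$ be the winner. Retain its observations and discard the others. Increase $t$ by one and return to *Selection*.

We need the following notation.

- $m(x,y)$ is the number of solutions in $\mathcal N(x)$ that are better than $y$, for $y\in\mathcal N(x)$.
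- $W(x)$ is the minimum, over spanning trees of $\Theta$ directed toward $x$, of the sum of $m(y,y')$ over the edges $y\to y'$.
- $s_x^2=\max_{y\sim x}\sigma_y^2$.
- $\chi(x)=(1-s_x^2/\sigma_x^2)^+$ if $x$ is a local optimum, and $\chi(x)=0$ otherwise.

For $x\ne z$, the barrier between $x$ and $z$ is

$$H(x,z)=\max_{A:\,x\in A,\ z\notin A}\ \min_{y\in A,\ y'\notin A,\ y\sim y'}\{W(y)+m(y,y')\}.$$

The function that the search minimizes is

$$F(x)=\beta W(x)-(1-\beta)\chi(x). \tag{2}$$

Theorem 1 gives the occupation exponents, and Corollary 1 identifies where the search settles.

**Theorem 1.** *Suppose the schedule has rate $\beta\in[0,1)$, and let $z$ minimize $F$.*

*(a) For every $x\ne z$,*

$$\mathrm E\,\tau_x(T)\le T^{\max\{1+F(z),\ \beta H(x,z)\}-F(x)+o(1)}.$$

*(b) If $\beta H(x,y)<1+F(z)$ for all $x\ne y$, then for every $x$,*

$$\mathrm E\,\tau_x(T)=T^{1+F(z)-F(x)+o(1)}.$$

Because $\chi<1$, the condition in (b) holds for all sufficiently small $\beta$, including zero.

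**Corollary 1.** *In the setting of Theorem 1, suppose $\beta H(x,z)<1+F(x)$ for every $x$ that does not minimize $F$. Then the fraction of iterations spent at minimizers of $F$ tends to one almost surely.*

The means enter (2) only through their order within each neighborhood. Improving the global optimum by any amount changes none of the exponents in Theorem 1.

At rate zero the term $W$ also disappears. If some local optimum is noisier than all its neighbors, logarithmic cooling sends the search to the local optima with the largest ratio $\sigma_x^2/s_x^2$.

Other schedules do not remove the difficulty. The next result does not assume that the schedule has a rate.

**Theorem 2.** *Let $\Theta$ be the path $1\sim2\sim3\sim4$, with $\mu_1>\mu_4>\mu_3>\mu_2$ and variances $1,4,4,8$. Suppose the search starts at solution 4 with positive probability. Then, for every schedule and every $n_0$, $c$ and $\alpha$, the probability $\Pr\{x_t=1\}$ does not tend to one.*

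The term $\chi$ comes from remembering the current solution alone.

**Proposition 1.** *(a) If no observations are retained, Theorem 1 and Corollary 1 hold with $\chi$ replaced by zero.*

*(b) If all observations are retained and reused, then under every schedule the search almost surely stays at one local optimum from some iteration on. Started at any local optimum, it never moves with positive probability.*

## 4 MODIFIED PROCEDURE

A pairwise sequential comparison with known variance has an error probability that is exponential in the loss. Ball, Branke and Meisel (2018) exploit this mechanism. With unknown variances it can be recovered by changing what is remembered.

Give each solution a separate *variance sample*, which is kept and extended when needed. Fix positive integers $f_t\to\infty$. Iteration $t$ becomes:

1. Choose one neighbor $y$ of $x=x_t$ uniformly at random.
2. Compute $S_{xy}^2$ from the first $f_t+1$ observations of the two variance samples. Set
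$$\lambda=\frac{\delta_t}{2},\qquad a_{xy}=\frac{f_tS_{xy}^2}{2\delta_t}\left[(2\alpha)^{-2/f_t}-1\right].$$
3. Apply (1) from stage $r=1$ to sums of fresh observations of $x$ and $y$. Move to the winner and discard those observations.

Let $x^*$ be the global optimum. Let $d^*$ be the least $d\ge0$ such that every $x$ has a path to $x^*$ on which no mean is below $\mu_x-d$.

**Theorem 3.** *Suppose $\delta_t\log t\to2K\log(1/(2\alpha))$ for some $K>d^*$. Then, under the modified procedure, $\tau_{x^*}(T)/T\to1$ almost surely.*

Apart from the boundary case $K=d^*$, this is Hajek's condition for the temperature $\delta_t/[2\log(1/(2\alpha))]$.

## 5 ILLUSTRATIVE EXAMPLES

First take the path and the order of means in Theorem 2, but with equal variances. Then $\chi=0$, and

$$m(1,2)=m(2,3)=m(4,3)=1,\qquad m(3,2)=2,\qquad m(2,1)=m(3,4)=0.$$

Hence $W=(3,4,3,2)$ and $H\le5$. By Corollary 1, for $0<\beta<1/2$ the search settles at solution 4, however large $\mu_1-\mu_4$ is.

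Next take the path $1\sim2\sim3$, with $\mu_1>\mu_3>\mu_2$ and variances $1,1,2$. Here $W=(1,2,2)$, $H\le3$ and $\chi=(0,0,1/2)$. Thus $F(3)<F(1)$ exactly when $\beta<1/3$. Corollary 1 and Proposition 1 give Table 1.

Table 1: Where the Search Settles from a Uniform Start (Solution 1 Is Best)

| Observations retained | $0<\beta<1/3$ | $1/3<\beta<1$ |
|---|---|---|
| None | 1 | 1 |
| Current solution | 3 | 1 |
| All | 1 or 3, at random | 1 or 3, at random |

With memory of the current solution and $n_0=10$, the schedule $\delta_t=t^{-1/10}$ settles at the global optimum. The slower schedules $t^{-1/20}$ and $1/\log(t+1)$ settle at the inferior one.

Pichitlamken and Nelson test two noise models. In the first, the variance falls as the mean rises, so $\chi=0$. In the second it rises with the mean, so $\chi>0$ at every local optimum. Their response surface is unimodal, so competition between local optima does not arise in their experiments.

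## 6 THE FUTURE

We have shown that slowly shrinking SSM's indifference zone makes the search minimize (2), a function of ranks and variance ratios. Theorem 1 does not separate solutions that tie in $F$. In particular, it does not identify the limit when $\beta=0$ and $\chi=0$, where factors smaller than any power of $T$ matter. We have also not shown that the condition in Corollary 1 is necessary.

The version of SSM based on Welch's approximation estimates variances from all retained observations. Our results do not cover it, and it would be useful to know what replaces (2) there.

## APPENDIX: PROOFS

### A.1 Streams

Draw in advance an infinite sequence of observations, or *stream*, for each solution and iteration, and one for the initial solution. A neighbor uses that iteration's stream and keeps it for as long as it wins. We call the current solution the *incumbent*, and a maximal run of iterations with one incumbent a *reign*.

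Let $g$ be the smallest gap between means and let $M=\max_x|\mu_x|$. For a stream of $i$, let the *residual* $u_i\in\mathbb R^f$ be the coordinates of its first $n_0$ observations in a fixed orthonormal basis of $(1,\ldots,1)^\perp$. Then $u_i$ is $N(0,\sigma_i^2I)$ and is independent of $(\bar X_i(n))_{n\ge n_0}$. Moreover

$$a_{ij}=\gamma|u_i-u_j|^2/\delta,$$

where $\gamma>0$ takes finitely many values. Define

$$\rho=\sup_{n\ge n_0}n\left(|\bar X_i(n)-\mu_i|-g/4\right)^+,\qquad \omega=\sup_{n\ge n_0}(\bar X_i(n)-\mu_i)^+,$$

and $Q=|u_i|^2+n_0\omega^2$. The exponential maximal inequalities for partial sums and for the reverse martingale of averages give

$$\Pr\{\rho>w\}\le2e^{-gw/(2\sigma_i^2)},\qquad \Pr\{\omega>w\}\le e^{-n_0w^2/(2\sigma_i^2)}.$$

In particular,

$$\mathrm E\,e^{\kappa Q}<\infty\quad\text{for }\kappa<1/(2\sigma_i^2). \tag{3}$$

For a horizon $T$, let $L=C_0\log T$, with $C_0$ chosen so that $\Pr\{\rho>L\}\le T^{-3}$. When working at horizon $T$, we condition every stream on $\rho\le L$. Residuals remain normal and independent of the averages. The law of the first $4T$ iterations changes by $O(T^{-2})$ in total variation, so expected counts of iterations change by $O(1/T)$. We may therefore transfer bounds on such counts to the original law and between horizons.

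We write $A\lesssim B$ for $A\le T^{o(1)}B$. Consider an iteration with $\log T\le t\le4T$. Whatever the number of retained observations,

$$|R_i(r)-r\mu_i|\le L+rg/4. \tag{4}$$

Call a stage *early* if $r\le4L/g$. By (4), a solution can outscore a better one only at an early stage. By (1) and (4), an elimination at an early stage requires

$$|u_i-u_j|^2\le C_1\delta_tL$$

for a constant $C_1$. We then call $i$ and $j$ *close*. In particular, a solution can eliminate a better one only if the two are close.

Let $b=1+(C_1L\delta_{\lceil\log T\rceil})^{1/2}$, so that $b^2=o(\log T)$. Uniformly over $w\in\mathbb R^f$, a fresh residual $u$ satisfies

$$\Pr\{u\text{ is close to }w\}\lesssim\epsilon_t,\qquad \Pr\{|u|\le3b,\ u\text{ is not close to }w\}\gtrsim1. \tag{5}$$

The first bound holds because the density is bounded. For the second, one of the unit balls centered at $(\pm2b,0,\ldots,0)$ is at distance at least $b$ from $w$, and the density on it is at least $e^{-O(b^2)}$.

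Let $h(x)$ be the position of $x$ in $\Theta$, counting from $h=1$ for the best. A stream of $x$ is *ordinary* if

$$|u_x|\le3b\,h(x),\qquad -M-1\le\bar X_x(n)\le M+2h(x)\quad\text{for all }n\ge n_0.$$

The condition on averages has probability bounded away from zero, even if $\bar X_x(n_0)$ must lie in a fixed open subinterval of that range. Indeed, $\bar X_x(n)$ is a convex combination of $\bar X_x(n_0)$ and $\mu_x$, plus an independent error. The supremum of that error over $n$ is below any given positive number with positive probability.

### A.2 One Iteration

Let $\ell(x)=\min_{y\sim x}m(x,y)$. This is 1 at a local optimum and 0 elsewhere.

**Lemma 1.** *Let $\log T\le t\le4T$. Condition on the past and on the whole stream of the incumbent $x$. Let $p(y)$ be the probability that $y$ wins, and let $q=1-p(x)$. For fixed $\zeta\ge0$, the following hold uniformly.*

*(i) $p(y)\lesssim\epsilon_t^{m(x,y)}$ for $y\in\mathcal N(x)$. If $\mu_y>\mu_x$, this also holds conditionally on the stream of $y$.*

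*(ii) If $x$ is not a local optimum, its best neighbor wins with an ordinary stream with probability $\gtrsim1$.*

*(iii) If the stream of $x$ is ordinary and $y\sim x$, then $y$ wins with an ordinary stream with probability $\gtrsim\epsilon_t^{m(x,y)}$. If also $\mu_y>\mu_x$, then $y$ wins with $|u_y|^2\ge2\zeta\log T$ with probability $\gtrsim\epsilon_t^{m(x,y)}T^{-\zeta/\sigma_y^2}$.*

*(iv) $p(y)\lesssim\epsilon_t^{m(x,y)-\ell(x)}q$ for $y\sim x$.*

*(v) Let $x$ be a local optimum. If $|u_x|^2\ge2\zeta\log T$, then $q\lesssim\epsilon_tT^{-\zeta/s_x^2}$. If its stream has $Q\le2s_x^2\log T$, then $q\gtrsim\epsilon_te^{-Q/(2s_x^2)}$.*

*Proof.* Let $B$ be the set of the $m=m(x,y)$ solutions in $\mathcal N(x)$ that are better than $y$.

(i) Suppose $y$ wins. Assign to each loser $i$ one solution $e(i)$ that eliminated it. Along $i,e(i),e(e(i)),\ldots$ the stage of elimination never decreases, and within one stage the score increases. The sequence therefore ends at $y$.

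If $i\in B$, the step on which this sequence first leaves $B$ is an elimination by a worse solution, so it is early. The elimination of $i$ is then early too. Hence the $m$ pairs $\{i,e(i)\}$, $i\in B$, are close. They form a forest in which each tree has exactly one vertex outside $B$.

There are boundedly many such forests. For a given one, root each tree at $x$ if it contains $x$, and otherwise at its vertex outside $B$. Condition on the roots and integrate from the leaves. By (5), each edge contributes a factor $\lesssim\epsilon_t$. If $\mu_y>\mu_x$, then $x,y\notin B$, so $y$ is a root or is absent from the forest, and we may condition on its stream.

(ii) By (5), with probability $\gtrsim1$ the best neighbor is ordinary and close to no other competitor. It then cannot be eliminated.

(iii) Let $D$ be the ball of radius $(\delta_t/\gamma)^{1/2}$ about $u_x$. If $u_i\in D$, then $a_{ix}\le1$. Impose these requirements:

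- Each $i\in B\setminus\{x\}$ has $u_i\in D$ and $\bar X_i(n_0)<-M-2$.
- If $\mu_y<\mu_x$, then $y$ is ordinary, $u_y\in D$, and $\bar X_y(n_0)>M+2h(x)+1$. These are compatible because $h(y)\ge h(x)+1$.
- If $\mu_y>\mu_x$, then $y$ is ordinary and not close to $x$.
- No remaining neighbor is close to $y$.

At stage $n_0$, the incumbent eliminates $B\setminus\{x\}$, and $y$ eliminates $x$ if $x\in B$. At that stage $y$ outscores all of $B$. No worse solution is close to $y$, so $y$ wins.

Exactly $m$ residuals must fall in $D$. Each does so with probability $\gtrsim\epsilon_t$, since $|u_x|=O(b)$. The other requirements have probability $\gtrsim1$.

For the second claim, keep the requirements on averages, but put $u_y$ in a unit ball centered at distance $\sqrt{2\zeta\log T}+3bh(x)+2b$ from the origin. Then $y$ is not close to $x$, and this ball has probability $\gtrsim T^{-\zeta/\sigma_y^2}$.

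(iv) If $\ell(x)=0$, use (i) and (ii). Otherwise, for $j\sim x$, consider the first stage at which $|R_j-R_x|>(a_{jx}-r\lambda)^+$. Let $E_j$ be the event that $R_j>R_x$ at that stage. It depends only on the stream of $j$, and it occurs whenever $e(x)=j$. Conditioning on that stream in the forest argument leaves $m-1$ edges, so

$$p(y)\lesssim\epsilon_t^{m-1}\max_j\Pr(E_j).$$

Conversely, suppose $E_j$ occurs and no other neighbor is close to $j$. The deciding stage is early, so $j$ is still in play at its start, and $x$ cannot win. By (5), $q\gtrsim\Pr(E_j)$.

(v) For $x$ to lose, some neighbor must be close to it. This has probability $\lesssim\epsilon_t\exp\{-[(|u_x|-b)^+]^2/(2s_x^2)\}$, which gives the upper bound.

For the lower bound, take $j\sim x$ with $\sigma_j=s_x$, and let $\omega$ refer to the stream of $x$. Then $j$ eliminates $x$ at stage $n_0$ if $u_j\in D$ and $\bar X_j(n_0)-\mu_x-\omega\in(1,2)$. Since $|u_x|$ and $\omega$ are $O(\sqrt{\log T})$, this has probability $\gtrsim\epsilon_te^{-Q/(2s_x^2)}$ under the original law. On this event the first-stage sum of $j$ is $o(L)$, so its stream has $\rho\le L$ with conditional probability tending to one. ∎

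### A.3 Balance Across Cuts

The next lemma is a form of the order balance argument of Connors and Kumar (1989).

**Lemma 2.** *Define $W_\nu$ and $H_\nu$ from edge costs $\nu(y,y')$ as $W$ and $H$ were defined from $m$. Suppose numbers $w_y$ satisfy, for every nonempty proper subset $A$ of $\Theta$,*

$$\max_{y\in A,\ y'\notin A}(w_y-\nu(y,y'))^+=\max_{y\notin A,\ y'\in A}(w_y-\nu(y,y'))^+, \tag{6}$$

*the maxima being over edges. Then $\psi=w+W_\nu$ satisfies $\psi_x\le\max\{\psi_z,H_\nu(x,z)\}$ for $x\ne z$.*

*Proof.* The stationary weight of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed toward it, of the products of transition rates (Freidlin and Wentzell 1984, Chapter 6). Apply this to rates $\varepsilon^{\nu(y,y')}$, equate the stationary flows into and out of $A$, and let $\varepsilon\to0$. The minimum of $W_\nu(y)+\nu(y,y')$ is then the same over edges leaving $A$ as over edges entering it. Call it $J(A)$.

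If $\psi_x>\psi_z$, take $A=\{y:\psi_y\ge\psi_x\}$. Before positive parts are taken, the left side of (6) is at least $\psi_x-J(A)$, and the right side is strictly less than that. Equality therefore forces $\psi_x\le J(A)\le H_\nu(x,z)$. ∎

### A.4 Departures and Reigns

Let $V_x(T)$ be the expected number of departures from $x$ in the window $T\le t<2T$. Define

$$\theta_x=\beta\ell(x)+(1-\beta)\chi(x)<1,\qquad I_x(t)=\sum_{y\sim x}\Pr\{x_t=y\}\,\epsilon_t^{m(y,x)}.$$

**Lemma 3.** *Let $\beta\in[0,1)$. Let $T\to\infty$ along a sequence on which $\epsilon_t=T^{-\beta+o(1)}$ uniformly for $T\le t\le4T$, and on which $1+V_x(T)=T^{v_x+o(1)}$ for each $x$. Put $\psi_x=v_x+\theta_x+F(x)$.*

*(a) $\psi_x\le\max\{\psi_y,\beta H(x,y)\}$ for $x\ne y$.*

*(b) If $v_x>0$, then $\mathrm E\,\tau_x(4T)\gtrsim T^{v_x+\theta_x}$. Consequently $v_x+\theta_x\le1$ for every $x$.*

*(c) If $x$ is not a local optimum, its expected time in the window is $\lesssim T^{v_x}$. If it is, then $\sum_{T\le t<2T}I_x(t)\lesssim T^{v_x}$.*

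*Proof.* Let $U_x$ be the expected number of departures of ordinary streams from $x$ in the window. Passing to a subsequence, write $1+U_x=T^{v'_x+o(1)}$, where $0\le v'_x\le v_x$. Let $N_{xy}$ be the expected number of moves from $x$ to $y$ in the window. Put $\tilde m(x,y)=m(x,y)-\ell(x)\ge0$. Lemma 1(iv) gives

$$N_{xy}\lesssim T^{v_x-\beta\tilde m(x,y)}. \tag{7}$$

By Lemma 1(i), $q\lesssim\epsilon_t^{\ell(x)}$. With Lemma 1(iii), this shows that the expected number of moves from $x$ to an ordinary stream of $y$ is $\gtrsim U_xT^{-\beta\tilde m(x,y)}$. Arrivals and departures of ordinary streams at $y$ differ by at most one, so

$$v'_y\ge v'_x-\beta\tilde m(x,y). \tag{8}$$

In the same way, Lemma 1(ii) gives

$$v'_y\ge v_x\quad\text{if }\ell(x)=0\text{ and }y\text{ is the best neighbor of }x. \tag{9}$$

Finally, by (7) and the balance of arrivals and departures, each $y$ with $v_y>0$ has a neighbor $y^-$ such that

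$$v_y\le v_{y^-}-\beta\tilde m(y^-,y). \tag{10}$$

We claim that $v'=v$. Suppose $v_y>v'_y$. By (8) and (10), the difference $v-v'$ is at least as large at $y^-$. Repeating this step leads to a cycle on which $v>v'$. By (10), $v$ is constant on the cycle and $\beta\tilde m=0$ on its edges $y^-\to y$. Local optima are not adjacent, so the cycle contains some $x$ with $\ell(x)=0$.

If $\beta>0$, the successor of $x$ on the cycle is its best neighbor, and (9) contradicts $v>v'$ there. If $\beta=0$, then (8) makes $v'$ constant on $\Theta$, and (9) gives $v'_x\ge v_x$, again a contradiction. This proves the claim.

It follows that $1+N_{xy}=T^{(v_x-\beta\tilde m(x,y))^++o(1)}$. The numbers of crossings of a cut in its two directions differ by at most one. Thus (6) holds with $\nu=\beta m$ and $w=v+\beta\ell$. Since $w+\beta W=\psi$, Lemma 2 gives (a).

The lower bound in (b) is immediate if $\ell(x)=0$. Let $x$ be a local optimum and let $y=x^-$. The expected time in the window at ordinary streams of $y$ is at least $U_y=T^{v_y+o(1)}$. By Lemma 1(iii) and (10), the expected number of arrivals at $x$ with $|u_x|^2\ge2\zeta\log T$ is $\gtrsim T^{v_x-\zeta/\sigma_x^2}$. By Lemma 1(v), each such reign has expected length $\gtrsim\min\{T,T^{\beta+\zeta/s_x^2}\}$ before iteration $4T$. Take $\zeta=0$ if $\chi(x)=0$, and $\zeta=(1-\beta)s_x^2$ otherwise. In both cases the product is $T^{v_x+\theta_x}$.

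The last assertion of (b) follows from $\tau_x(4T)\le4T$ when $v_x>0$, and from $\theta_x<1$ when $v_x=0$.

The first assertion of (c) follows from $q\gtrsim1$ in Lemma 1(ii). For the second, apply the first to each $y\sim x$ and use $v_y-\beta m(y,x)\le v_x$, which is (8). ∎

**Lemma 4.** *Let $x$ be a local optimum, let $\epsilon_{2T}\gtrsim T^{-\beta}$, and let $\log T\le t<2T$. Count only iterations up to $2T$. Given its stream, a reign of $x$ in progress at $t$ has expected remaining length*

$$\lesssim\phi(Q):=\min\{T,\ T^\beta e^{Q/(2s_x^2)}\}.$$

*For a fresh stream, $\mathrm E\,\phi(Q)\lesssim T^{\theta_x}$. The expected length of a reign of $x$ beginning at $t+1$, counted as zero if none begins, is $\lesssim I_x(t)T^{\theta_x}$.*

*Proof.* The first bound is trivial if $Q>2s_x^2\log T$. Otherwise it follows from Lemma 1(v) and monotonicity of the schedule. For $0<\kappa<1-\chi(x)$,

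$$\phi(Q)\le T^{1-\kappa+\beta\kappa}e^{\kappa Q/(2s_x^2)}.$$

The last factor has finite mean by (3). Letting $\kappa$ increase to $1-\chi(x)$ gives the second bound. The third follows from the first two and the conditional form of Lemma 1(i), which applies because $x$ is better than each neighbor. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* Every sequence of horizons has a subsequence to which Lemma 3 applies. Thus Lemma 3(c) holds for all $T$, with $1+V_x(T)$ in place of $T^{v_x}$. Summing over dyadic windows, and using Lemma 4 at local optima, gives

$$\mathrm E\,\tau_x(T)\lesssim T^{\theta_x}\max_{T'\le T}\{1+V_x(T')\}. \tag{11}$$

Here the first $\lceil\log T\rceil$ iterations contribute $T^{o(1)}$. A reign of a local optimum $x$ in progress at their end uses one of $O(\log T)$ streams. Summing $\mathrm E\,\phi(Q)$ over these streams bounds its contribution by $T^{\theta_x+o(1)}$.

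Lemma 3(b) gives $\psi_z\le1+F(z)$. By Lemma 3(a), every subsequential exponent satisfies

$$0\le v_x\le\max\{1+F(z),\beta H(x,z)\}-F(x)-\theta_x.$$

Substituting in (11) proves (a). It also proves the upper bound in (b), the case $x=z$ being trivial.

For the lower bound, take any sequence of horizons. Since $\sum_x\tau_x(T)=T$, (11) gives, along a subsequence, a fixed $y$ and horizons $T'\le T$ with

$$1+V_y(T')\gtrsim T^{1-\theta_y}.$$

As $\theta_y<1$, we have $T'\to\infty$. Lemma 3(b) bounds the left side by $(T')^{1-\theta_y+o(1)}$, so $T'=T^{1-o(1)}$.

Apply Lemma 3 along a subsequence of the $T'$. Then $v_y+\theta_y=1$, so $\psi_y=1+F(y)\ge1+F(z)$. By hypothesis this exceeds every value of $\beta H$. Lemma 3(a) therefore gives $\psi_x\ge\psi_y$ for all $x$.

The cut $A=\{x\}$ shows that $H(x,x')\ge W(x)+\ell(x)$ for $x'\ne x$. Hence $v_x=\psi_x-\beta W(x)-\beta\ell(x)>0$, and Lemma 3(b) yields

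$$\mathrm E\,\tau_x(4T)\gtrsim T^{\psi_x-F(x)}\ge T^{1+F(z)-F(x)}.$$

The original sequence was arbitrary and $\tau_x$ is nondecreasing, so (b) follows. ∎

*Proof of Corollary 1.* If $x$ does not minimize $F$, its exponent in Theorem 1(a) is below one. Markov's inequality and the Borel–Cantelli lemma give $\tau_x(2^j)/2^j\to0$ almost surely. Monotonicity extends this to all horizons. ∎

*Proof of Theorem 2.* As in Section 5, $W=(3,4,3,2)$ and $H\le5$. Now $\chi=(0,0,0,1/2)$. Let $\beta=\liminf_t\log(1/\epsilon_t)/\log t$.

*Case $\beta>1/3$.* Fix a large $t_0$. Let $G$ be the event that $x_1=\cdots=x_{t_0}=4$ and the initial stream has $\rho\le C_0\log t_0$. Any incumbent can eliminate a fresh neighbor at stage $n_0$, so $\Pr(G)>0$.

Given $G$, a first exit from $\{3,4\}$ at iteration $t$ requires $t>t_0$, $x_{t-1}\in\{3,4\}$, $x_t=3$ and $x_{t+1}=2$. We have $m(4,3)=m(3,3)=1$ and $m(3,2)=2$. Lemma 1(i) at horizon $t$ bounds the conditional probability of this exit by

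$$t^{o(1)}\epsilon_{t-1}\epsilon_t^2+O(t^{-2}),$$

uniformly in $t_0$. These bounds are summable, and their sum over $t>t_0$ is below one for large $t_0$. With positive probability, the search never visits solution 1.

*Case $\beta\le1/3$.* Choose $T\to\infty$ with $\epsilon_{4T}=T^{-\beta+o(1)}$. Monotonicity and the definition of $\beta$ give $\epsilon_t=T^{-\beta+o(1)}$ throughout $[T,4T]$. Along a subsequence, Lemma 3(a) and (b) give

$$v_1+\theta_1\le\max\{1+F(4),5\beta\}-3\beta=\max\{(1-\beta)/2,\ 2\beta\}\le2/3.$$

By Lemmas 3(c) and 4, reigns of solution 1 that begin inside the window contribute $o(T)$ to its expected time there.

A reign of solution 1 already in progress at $T$ uses one of at most $T$ streams. By (3), with probability tending to one all of them have $Q\le3\log T$. Since $s_1^2=4$, its expected remaining length in the window is then $\lesssim T^{\beta+3/8}$, which is $o(T)$. Thus the average of $\Pr\{x_t=1\}$ over these windows tends to zero. ∎

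*Proof of Proposition 1.* (a) Average Lemma 1(i) and (iii) over the incumbent's stream, which is now fresh. In the window $[T,2T)$, a move from $x$ to $y$ has probability $T^{-\beta m(x,y)+o(1)}$. Along a subsequence, let $T^{w_x+o(1)}$ be one plus the expected time at $x$ in the window. Then (6) holds with $\nu=\beta m$, and $\max_xw_x=1$. Put $\psi=w+\beta W$.

Lemma 2 and $\psi_z\le1+F(z)$ give the upper bounds, after summing over dyadic windows. Under the condition of Theorem 1(b), choose $y$ with $w_y=1$. Lemma 2 then gives $\psi_x\ge\psi_y\ge1+F(z)>\beta W(x)$ for every $x$. Hence $w_x\ge1+F(z)-F(x)>0$, which is the lower bound. The corollary follows as before.

(b) Each solution now has a single stream, and their residuals are almost surely distinct. Inequality (4) holds with $L$ equal to the largest $\rho$ among them. For large $t$ no pair is close, so every selection is correct and the search climbs to a local optimum. With positive probability all streams have $\rho=0$, and then no selection is ever wrong. ∎

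*Proof of Theorem 3.* Condition on the variance samples, so that the search is a Markov chain. Consider a pair with gap $\Delta>0$ and put $\sigma^2=\sigma_x^2+\sigma_y^2$. By the strong law, almost surely

$$a=a_{xy}=(1+o(1))\,\sigma^2\log t/(2K).$$

Let $Z_r$ be the score of the worse solution minus that of the better. The exponential maximal inequality bounds the probability that the worse one wins by

$$e^{-2a(\Delta-\lambda)/\sigma^2}=t^{-\Delta/K+o(1)}.$$

For a lower bound, reverse the drift of $Z$. Under the new law, the bound just proved shows that the originally worse solution wins with probability tending to one. There are $O(\log^2t)$ stages, so with probability tending to one no increment exceeds $\sqrt a$. The final value of $Z$ is then at most $a+\sqrt a$. The likelihood ratio of the original law to the new one is $e^{-2\Delta Z/\sigma^2}$, which gives the matching lower bound.

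A move from $x$ to $y$ therefore has probability $t^{-\nu(x,y)+o(1)}$, where $\nu(x,y)=(\mu_x-\mu_y)^+/K$. Reversing the path between two roots of a tree shows that $W_\nu(x)+\mu_x/K$ is constant. Every path from $x$ to $x^*$ crosses every cut separating them, so $H_\nu(x,x^*)-W_\nu(x)\le d^*/K$.

Define $w_x$ as in the preceding proof. For $x\ne x^*$, Lemma 2 gives

$$w_x\le\max\{1-(\mu_{x^*}-\mu_x)/K,\ d^*/K\}<1.$$

Sum over dyadic windows and conclude as in Corollary 1. ∎
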